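\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{Symmetric Locks, Bombs and Testing Model: a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Defender locks $k$ of $n$ identical boxes, chosen uniformly at random.
Attacker tests every box, with sensitivity $a$ and specificity $b$, where
$a+b\ge1$, and then distributes $m$ bombs that explode independently with the
same probability. I.~Sonin found the allocation that maximizes the expected
number of destroyed boxes, and its value. We give a short self-contained proof
of his theorem. Moving one lock shows that a box with a negative test is at
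least as likely to be unlocked as a box with a positive test. One chain of
inequalities then shows that Sonin's strategy collects the $m$ largest
marginal gains. No posterior distribution has to be calculated.
\end{abstract}

\noindent\textbf{MSC 2020:} 91A27, 90B40.

\section{Introduction. The Symmetric LBT Model. Main Result}\label{INT}

Colonel Blotto games describe two opponents who divide their forces among
several sites; see (Shubik and Weber, 1981) \cite{SW} for a defense-attack
version. The Locks, Bombs and Testing (LBT) model adds reconnaissance: before
moving, the attacker gets a noisy report on each site. The solution of its
symmetric case with a fixed number of locks was announced in (Sonin, 2019)
\cite{S19} and is the main theorem of (Sonin, 2023) \cite{S23}. Our purpose is
to prove that theorem more simply. We keep the notation of \cite{S23}.

\subsection{Setup}

In the model $A(n,k)$ there are $n$ boxes and $k$ locks, $1\le k<n$. Defender
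(DF) locks a set of $k$ boxes drawn from the uniform distribution $\pi_*$. Put
$T_i=1$ if box $i$ is locked and $T_i=0$ otherwise. Attacker (AT) sees only
the \emph{signal} $S=(S_1,\dots,S_n)$. Given the locks, its coordinates are
independent. A locked box gives $S_i=1$ (\emph{plus}) with probability $a$,
and an unlocked box gives $S_i=0$ (\emph{minus}) with probability $b$.
Throughout, $a+b\ge1$. The number of minuses is denoted by $N$. We consider
only signals and values of $N$ that have positive probability.

Each bomb explodes with probability $p\in(0,1]$, independently of everything
else. A box is destroyed if it is unlocked and some bomb in it explodes. With
$q=1-p$ and $0^0=1$, an unlocked box holding $u$ bombs is thus destroyed with
probability $p(u)=1-q^u$.

\subsection{Goals and Strategies}\label{goals}

Having seen $S=s$, AT chooses an \emph{allocation} $u=(u_1,\dots,u_n)$ of
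nonnegative integers with sum $m$. She wants to maximize the expected number
of destroyed boxes,
\begin{equation}\label{w}
 w(u\mid s)=\sum_{i=1}^n\alpha_i(s)\,p(u_i),
 \qquad \alpha_i(s)=P(T_i=0\mid S=s).
\end{equation}
Randomization only averages these payoffs, so it cannot raise the maximum.

A \emph{minus layer} adds one bomb to every minus box, and a \emph{plus layer}
adds one bomb to every plus box. When both signs occur, the
\emph{$d$-uniform as possible} ($d$-UAP) strategy lays down layers in the
order
\begin{equation}\label{order}
 \underbrace{-,\ \dots,\ -}_{d\ \text{layers}},\ +,\ -,\ +,\ -,\ \dots
\end{equation}
until the bombs run out, possibly in the middle of a layer. For $d=\infty$ it
uses minus layers only. When all boxes have the same sign, the \emph{UAP}
strategy repeats the only kind of layer there is. Sonin's theorem,
Theorem~\ref{th} below, says that these strategies are optimal, with an
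explicit $d$ that depends on the signal only through $N$.

\subsection{Earlier Work and the Present Proof}

The proof in \cite{S23} has a statistical part and an optimization part. The
first finds the distribution of the signal given $N$ and compares the models
with $n$ and $n-1$ boxes by Bayes' formula. It then expresses the advantage of
a minus box over a plus box as a ratio of binomial sums, which has to be
compared with $1$. The second part proves two exchange lemmas, for boxes of
equal and of opposite signs, and identifies the allocation that no exchange
improves, treating ties separately. The posterior formulas are derived again
in (Grabchak, Li and Sonin, 2026) \cite{GLS} for the related Test and Find
model, where a box receives at most one unit. Our comparison is with these two
papers; the article \cite{IGTR}, cited in \cite{GLS}, was not available to us.

We replace the statistical part by symmetry and a single pairing of lock
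positions, which leads to the identity $ab-(1-a)(1-b)=a+b-1$. We replace the
optimization part by the observation that \eqref{order} already lists the
layers in order of nonincreasing gain per bomb. This proves optimality for all
$m$ at once, ties included, and uses no outside result.

Both devices are old. Pairing configurations by a transposition is standard.
Allocation by marginal gains was used for target assignment in (denBroeder,
Ellison and Emerling, 1959) \cite{BEE}; see also (Fox, 1966) \cite{Fox}. It is
mentioned for the LBT model with perfect tests in \cite{S19}. The form we use,
in which one picks the largest gains while ignoring that a box must receive
its first unit before its second, appears for discrete search in (Kadane,
1967) \cite{Kad}. Our contribution is to show that the theorem needs nothing
more.

Section~\ref{PREM} contains the only lemma, and Section~\ref{OSV} the theorem
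and its proof. Nothing after that proof is needed for it.
Subsection~\ref{appl} recovers the formulas used in computations.
Section~\ref{GEN} and the Appendix give short proofs of two further facts that
are stated in \cite{S23} but not proved there.

\section{An Auxiliary Result}\label{PREM}

Define
\[
 p^-(x)=P(T_i=0\mid S_i=0,\,N=x),\qquad
 p^+(x)=P(T_i=0\mid S_i=1,\,N=x),
\]
for $x>0$ and for $x<n$ respectively. Exactly $n-k$ boxes are unlocked, so for
every signal
\begin{equation}\label{sum}
 \sum_{i=1}^n\alpha_i(s)=n-k.
\end{equation}

\begin{lemma}\label{lem}
Let the signal $s$ have $x$ minuses. Then

a) $\alpha_i(s)=p^-(x)$ in every minus box and $\alpha_i(s)=p^+(x)$ in every
plus box, and these two numbers do not depend on $i$;

b) if $0<x<n$, then $p^-(x)\ge p^+(x)$.
\end{lemma}

\begin{proof}
a) Renumbering the boxes preserves the joint distribution of locks and
signals. If $s$ and $s'$ both have $x$ minuses and $s_i=s'_j$, then some
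renumbering takes $s$ to $s'$ and $i$ to $j$, so $\alpha_i(s)=\alpha_j(s')$.
Each of $p^-(x)$ and $p^+(x)$ is an average of such equal numbers.

b) Take a minus box $i$ and a plus box $j$. If exactly one of them is locked,
the other $n-2$ boxes hold $k-1$ locks, whichever of the two it is. Therefore
\[
 P(T_i=0,\,T_j=1,\,S=s)=ab\,K,\qquad
 P(T_i=1,\,T_j=0,\,S=s)=(1-a)(1-b)\,K
\]
with the same $K\ge0$. Namely, $\binom nk K$ is the sum, over the positions of
those $k-1$ locks, of the probability that the other $n-2$ tests agree with
$s$. The event $T_i=T_j=0$ contributes equally to $\alpha_i(s)$ and
$\alpha_j(s)$, so subtraction gives
\[
 P(S=s)\,\bigl(\alpha_i(s)-\alpha_j(s)\bigr)=(a+b-1)K\ge0.\qedhere
\]
\end{proof}

\section{Theorem 1. Optimal Strategies and Values}\label{OSV}

For $0<x<n$ the ratio $r(x)$ and the \emph{advantage level} $d(x)$ are
\begin{equation}\label{d}
 r(x)=\frac{p^-(x)}{p^+(x)},\qquad d(x)=\min\{i\ge1:\ r(x)q^i<1\}.
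\end{equation}
If $p=1$, we set $d(x)=1$, as in \cite{S23}. If $p<1$ and $p^+(x)=0$, which
can happen only when $a=1$ or $b=1$, we set $d(x)=\infty$.

\begin{theorem}[Sonin]\label{th}
Let the locks be placed uniformly, $a+b\ge1$ and $0<p\le1$. Let the signal $s$
have $x$ minuses. Then $\max_u w(u\mid s)$ depends on $s$ only through $x$.
Denote it by $v(x,m)$.

a) If $x=0$ or $x=n$, the UAP strategy is optimal. With $m=nl+e$, $0\le e<n$,
\begin{equation}\label{v0}
 v(x,m)=\frac{n-k}{n}\bigl[(n-e)p(l)+e\,p(l+1)\bigr].
\end{equation}

b) If $0<x<n$, the $d(x)$-UAP strategy is optimal. Suppose it puts $l^-x+e^-$
bombs into minus boxes and $l^+(n-x)+e^+$ into plus boxes, where $0\le e^-<x$
and $0\le e^+<n-x$. Then
\begin{equation}\label{vx}
\begin{split}
 v(x,m)={}&p^-(x)\bigl[(x-e^-)p(l^-)+e^-p(l^-+1)\bigr]\\
 &+p^+(x)\bigl[(n-x-e^+)p(l^+)+e^+p(l^++1)\bigr].
\end{split}
\end{equation}

c) The maximal expected damage before testing is
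$v(m)=\sum_xP(N=x)\,v(x,m)$.
\end{theorem}

\begin{proof}
For $j\ge0$, call the place for the $(j+1)$st bomb in box $i$ a \emph{slot},
and give it the \emph{gain} $\alpha_i(s)pq^j$. Since $p(u)=\sum_{j<u}pq^j$,
the payoff \eqref{w} of any allocation is the total gain of the $m$ slots that
it occupies.

It therefore suffices to check that our strategy occupies slots in order of
nonincreasing gain and, if continued forever, reaches every slot of positive
gain. Indeed, after $m$ bombs no empty slot then has a larger gain than an
occupied one, so no set of $m$ slots has a larger total.

a) All $\alpha_i(s)$ are equal by Lemma~\ref{lem}, and by \eqref{sum} they
equal $(n-k)/n$. The UAP strategy reaches every slot, and the gains in its
successive layers are proportional to $1\ge q\ge q^2\ge\cdots$. So it is
optimal. It leaves $l+1$ bombs in $e$ boxes and $l$ bombs in the others, and
\eqref{w} becomes \eqref{v0}.

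b) We omit the argument $x$. If $d$ is finite, then
\begin{equation}\label{key}
 p^-q^{d-1}\ \ge\ p^+\ \ge\ p^-q^{d}.
\end{equation}
The left inequality is Lemma~\ref{lem}\,b) when $d=1$, and the minimality of
$d$ when $d>1$. The right one follows from \eqref{d}, or from $q=0$ when
$p=1$. The order \eqref{order} reaches every slot. By Lemma~\ref{lem}\,a), the
gains in its successive layers are $p$ times the terms of the chain
\begin{equation}\label{chain}
 p^-\ge p^-q\ge\dots\ge p^-q^{d-1}\ \ge\ p^+\ \ge\ p^-q^{d}\ \ge\ p^+q\ \ge\
 p^-q^{d+1}\ \ge\ \cdots.
\end{equation}
The first $d-1$ inequalities hold because $q\le1$. The others are \eqref{key}
multiplied by $1,q,q^2,\dots$. If $d=\infty$, the chain is
$p^-\ge p^-q\ge\cdots$, and the slots never reached have gain zero because
$p^+=0$. In both cases the strategy is optimal.

It leaves $l^-+1$ bombs in $e^-$ minus boxes and $l^-$ bombs in the other
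minus boxes, and similarly for plus boxes. Hence \eqref{w} becomes \eqref{vx}.

c) AT chooses her allocation separately for each signal, so $v(m)$ is the
expectation of $v(N,m)$.
\end{proof}

\begin{remark}
The proof also finds all optimal allocations when $p<1$, since an allocation
is optimal exactly when it occupies $m$ slots of largest gain. Unless $0<x<n$,
$d<\infty$ and $rq^{d-1}=1$, the gains are positive and decrease strictly from
layer to layer. The optimal allocation is then unique up to the choice of
boxes in the incomplete layer. If $rq^{d-1}=1$, the only ties between layers
are those of the $(d+j)$th minus layer with the $(j+1)$st plus layer, $j\ge0$.
The same description then holds after each tied pair is merged into one layer.
\end{remark}

\begin{remark}
The theorem is stated in \cite{S23} for $a+b>1$. The formula printed there for
$v(x,m)$ has an extra factor $e^+$ in front of $(n-x-e^+)p(l^+)$. This is a
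misprint: the proof in \cite{S23} and the statement in \cite{S19} both agree
with \eqref{vx}.
\end{remark}

\subsection{Application of Theorem \ref{th}}\label{appl}

To evaluate $d(x)$ and $v(m)$ one needs $P(N=x)$ and $p^\pm(x)$. The formulas
of \cite{S23} for these quantities follow from one count. For every fixed
position of the locks, $P(N=x)$ equals the coefficient $g_{n,k}(x)$ in
\begin{equation}\label{g}
 \sum_x g_{n,k}(x)z^x=\bigl(a+(1-a)z\bigr)^k(1-b+bz)^{n-k}.
\end{equation}
We use this definition for $k=n$ as well. Let $N_2$ and $U_2$ be the numbers
of unlocked minus boxes and of unlocked plus boxes.

\begin{proposition}\label{form}
For $0<x<n$,
\begin{align*}
 x\,p^-(x)&=E(N_2\mid N=x)=(n-k)\,b\,\frac{g_{n-1,k}(x-1)}{g_{n,k}(x)},\\
 (n-x)\,p^+(x)&=E(U_2\mid N=x)=(n-k)(1-b)\frac{g_{n-1,k}(x)}{g_{n,k}(x)}.
\end{align*}
Consequently, if $p^+(x)>0$,
\begin{equation}\label{r}
 r(x)=\frac{n-x}{x}\,\frac{E(N_2\mid N=x)}{E(U_2\mid N=x)}
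 =\frac{b}{1-b}\,\frac{n-x}{x}\,\frac{g_{n-1,k}(x-1)}{g_{n-1,k}(x)}.
\end{equation}
\end{proposition}

\begin{proof}
For the left equalities, sum $\alpha_i(s)$ over the minus boxes or over the
plus boxes and use Lemma~\ref{lem}\,a). Now fix the locks. The probability
that a given unlocked box shows minus and the other $n-1$ boxes show $x-1$
minuses is $b\,g_{n-1,k}(x-1)$. Summing over the $n-k$ unlocked boxes gives
$E(N_2\mathbf 1_{\{N=x\}})=(n-k)\,b\,g_{n-1,k}(x-1)$. For $U_2$, the given
box must show plus and the others must show $x$ minuses, which has probability
$(1-b)g_{n-1,k}(x)$. It remains to divide by $g_{n,k}(x)$.
\end{proof}

\begin{example}[$A(3,1)$]
Take the parameters $a=7/12$, $b=3/4$, $p=0.6$ of \cite{S23}, and let $x=2$.
Here $g_{2,1}=(7,26,15)/48$ and $g_{3,1}(2)=93/192$. So $p^-=26/31$,
$p^+=10/31$, $r=2.6$ and $d=2$. In units of $p/31$, the gains in successive
layers are
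\[
 26,\ 26;\quad 10.4,\ 10.4;\quad 10;\quad 4.16,\ 4.16;\quad 4;\quad\dots
\]
Six bombs take the first six slots. The minus boxes get three bombs and two
bombs, the plus box gets one, and $v(2,6)=0.6\cdot86.96/31\approx1.683$.
\end{example}

\section{Some Further Considerations}\label{GEN}

So far DF had to use $\pi_*$. Its optimality is asserted in \cite{S23} and
then taken as an assumption. It follows from the usual symmetrization
argument. Let $\varphi_*$ be the strategy of Theorem~\ref{th}, with the boxes
of the incomplete layer chosen uniformly at random among the boxes of the
required sign.

\begin{proposition}
Let $a+b\ge1$ and $0<p\le1$, and let DF choose any distribution on the sets of
$k$ boxes in order to minimize the expected damage. Then $(\pi_*,\varphi_*)$
is a saddle point, and the value of the game is $v(m)$.
\end{proposition}

\begin{proof}
The strategy $\varphi_*$ commutes with renumbering the boxes, and any two
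positions of the locks differ by a renumbering. So $\varphi_*$ does the same
expected damage against every position. Averaging over $\pi_*$ shows that this
damage is $v(m)$. Thus $\varphi_*$ obtains $v(m)$ against every distribution,
while by Theorem~\ref{th} no strategy obtains more against $\pi_*$.
\end{proof}

The second fact is that $r(x)$ increases with $x$. In \cite{S23} it is
credited to (Presman, 2018) \cite{Pre}, whose proof is described there as a
difficult induction. We show in the Appendix that it is a case of Newton's
inequalities, a standard tool for sums of independent Bernoulli variables; see
(Pemantle, 2012) \cite{Pem}.

\begin{proposition}\label{mono}
Let $0<a,b<1$, $a+b>1$ and $c=\frac{ab}{(1-a)(1-b)}$. Then, for
$1\le x\le n-1$,

a) $r(x)$ depends on $a$ and $b$ only through $c$;

b) $r(x)=c$ if $k=n-1$, and $r(x)$ is strictly increasing in $x$ if $k<n-1$.
\end{proposition}

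These arguments rely on symmetry. They do not address the main open problem
posed in \cite{S23}, which is to find an optimal strategy of DF when the boxes
differ.

\section{Appendix}

\begin{proof}[Proof of Proposition \ref{mono}]
For positive numbers $y_1,\dots,y_M$, define $E_0,\dots,E_M$ by
\[
 \prod_{i=1}^M(1+y_it)=\sum_{j=0}^M\binom Mj E_j\,t^j.
\]
Newton's inequalities \cite[Theorem~51]{HLP} state that
$E_j^2>E_{j-1}E_{j+1}$ for $1\le j\le M-1$, unless all $y_i$ are equal.

Take $M=n-1$, with $k$ of the $y_i$ equal to $1/c$ and the others equal to
$1$. With $t=bz/(1-b)$, formula \eqref{g} for $n-1$ boxes reads
\[
 \sum_x g_{n-1,k}(x)z^x=C\,(1+t/c)^k(1+t)^{n-1-k},\qquad
 C=a^k(1-b)^{n-1-k}.
\]
Hence $g_{n-1,k}(x)=C\bigl(\frac b{1-b}\bigr)^x\binom{n-1}{x}E_x$.
Substituting this into \eqref{r} and using
$(n-x)\binom{n-1}{x-1}=x\binom{n-1}{x}$, we get
\[
 r(x)=E_{x-1}/E_x .
\]
This proves a). If $k=n-1$, then $E_x=c^{-x}$ and $r(x)=c$. If $k<n-1$, the
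$y_i$ are not all equal, because $k\ge1$ and $c>1$. Newton's inequalities then
say exactly that $r(x+1)>r(x)$ for $1\le x\le n-2$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BEE} denBroeder, G.~G., Ellison, R.~E. and Emerling, L. (1959).
On optimum target assignments. \emph{Operations Research} 7, 322--326.

\bibitem{Fox} Fox, B. (1966). Discrete optimization via marginal analysis.
\emph{Management Science} 13, 210--216.

\bibitem{GLS} Grabchak, M., Li, X. and Sonin, I.~M. (2026).
The Test and Find model. arXiv:2608.29390.

\bibitem{HLP} Hardy, G.~H., Littlewood, J.~E. and P\'olya, G. (1952).
\emph{Inequalities}, 2nd ed. Cambridge University Press.

\bibitem{Kad} Kadane, J.~B. (1967). The role of the Neyman--Pearson lemma in
the theory of discrete search. Cowles Foundation Discussion Paper 220.

\bibitem{Pem} Pemantle, R. (2012). Hyperbolicity and stable polynomials in
combinatorics and probability. arXiv:1210.3231.

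\bibitem{Pre} Presman, E. (2018). Some property of an important parameter in
Locks and Bombs model. Manuscript, as cited in \cite{S19,S23}.

\bibitem{SW} Shubik, M. and Weber, R.~J. (1981). Systems defense games:
Colonel Blotto, command and control. \emph{Naval Research Logistics Quarterly}
28, 281--287.

\bibitem{S19} Sonin, I.~M. (2019). Bayesian game of Locks, Bombs and Testing.
arXiv:1906.01163.

\bibitem{S23} Sonin, I.~M. (2023). Symmetric case of Locks, Bombs and Testing
model. arXiv:2307.01810.

\bibitem{IGTR} Symmetric attack-defense game with incomplete information.
\emph{International Game Theory Review}, doi:10.1142/S0219198926500192, as
cited in \cite{GLS}.

\end{thebibliography}
\end{document}
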